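\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Analyzing Maximum Coordinate Rounding \\ Using an Averaging Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The mode of a determinantal point process (DPP) is a natural choice of a diverse batch of $k$ items, but it is hard to compute. B\i y\i k, Wang, Anari and Sadigh proved that their maximum coordinate rounding algorithm approximates it within a factor of $e^k$. Their proof combines first-order optimality conditions, Euler's identity and a rescaling estimate. In this paper, we prove the same theorem by a single averaging step, with no derivatives. We show that the best expected determinant obtainable by completing the current batch with independent draws never decreases as the algorithm runs. The same step shows that the factor $e^k$ still holds when the relaxations are solved only to inverse-polynomial accuracy.
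\end{abstract}

\section{Introduction}

When labels are expensive and are requested in batches, a learner wants each batch to consist of informative samples that do not duplicate one another. B\i y\i k, Wang, Anari and Sadigh \cite{biyik2019} express both goals through a determinantal point process (DPP) and query an approximation of its most likely set. This leads to the following problem.

\begin{quote}
\textbf{Problem Definition}: We are given a positive semidefinite $N$-by-$N$ matrix $L$ and a batch size $k$. Can we find $k$ indices whose principal minor is close to the largest one?
\end{quote}

The main theorem of \cite{biyik2019} concerns \emph{maximum coordinate rounding}, which solves a continuous relaxation, selects the item of largest weight, conditions on it, and repeats. The theorem states that the result is within a factor of $e^k$ of the optimum.

In this paper, we give a simpler proof of that theorem. The key observation is that the relaxation finds the best distribution from which to fill the batch with independent draws. Conditioning on the event that an item is never drawn merely changes that distribution, so it cannot raise the expected determinant. Therefore, conditioning on the event that the item is drawn cannot lower it.

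Our contributions are:
\begin{itemize}[nosep]
\item We prove Theorem~1 of \cite{biyik2019}, for the same algorithm and in full generality, from the law of total expectation.
\item We use the same step to extend the guarantee to approximate maximizers.
\end{itemize}

\section{Background}

Let $\X=\{1,\dots,N\}$, let $L$ be a real positive semidefinite $N$-by-$N$ matrix, and write $L_S$ for its principal submatrix indexed by $S\subseteq\X$. The $k$-DPP with kernel $L$ \cite{kulesza2011} is the random $k$-subset $X$ of $\X$ with $P(X=S)\propto\det L_S$. It is defined whenever
\[
\OPT=\max_{|S|=k}\det L_S
\]
is positive, which we assume throughout. A set attaining this maximum is a \emph{mode}, and a $k$-set $A$ is a \emph{$c$-approximation} of the mode if $\det L_A\ge \OPT/c$.

For a partial batch $A$ with $r=k-|A|$ places left, we define
\[
g_A(v)=\sum_{B\subseteq\X\setminus A,\ |B|=r}\det(L_{A\cup B})\prod_{j\in B}v_j .
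\]
Given $A\subseteq X$, the probability that $X\setminus A=B$ is proportional to $\det L_{A\cup B}$. Hence $g_A$ is the generating polynomial of the conditioned DPP, up to a positive factor that does not affect its maximizers.

\section{Approximating the Mode}

Computing a mode is NP-hard \cite{ko1995}, and so is computing a $2^{ck}$-approximation for some constant $c>0$ \cite{civril2013}. We recall the earlier algorithms before turning to maximum coordinate rounding.

\textbf{Greedy Algorithm.}
Repeatedly adding the item that gives the largest determinant yields a $k^{O(k)}$-approximation \cite{civril2009}.

\textbf{Convex Relaxation Algorithms.}
Nikolov \cite{nikolov2015} obtained the factor $k^k/k!\le e^k$ by solving one relaxation and drawing $k$ items independently from the normalized solution. He then derandomized this procedure by the method of conditional expectations. Our proof borrows his sampling experiment and the calculation of its expected value \cite[Lemma~9]{nikolov2015}, which we repeat below. Recent work obtains exponential factors under partition constraints \cite{bansalxu2026,sun2026} and general matroid constraints \cite{bansal2026,laddha2026}, using different algorithms.

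\subsection{Maximum Coordinate Rounding}

The algorithm of \cite{biyik2019}, which also appears in \cite[Appendix~A]{biyik2024}, starts from $A=\emptyset$ and repeats two steps while $r=k-|A|$ is positive:
\begin{enumerate}[nosep]
\item Compute a maximizer $v$ of $g_A$ (equivalently, of $\log g_A$) among the nonnegative vectors indexed by $\X\setminus A$ whose coordinates sum to $r$.
\item Add to $A$ an index $i$ for which $v_i$ is largest.
\end{enumerate}

\begin{theorem}[B\i y\i k, Wang, Anari and Sadigh]
\label{thm:main}
For any choice of maximizers and any breaking of ties, the output $A$ satisfies
\[
\det L_A\ \ge\ \frac{k!}{k^k}\,\OPT\ \ge\ e^{-k}\,\OPT .
\]
\end{theorem}

The proof follows one quantity, the value of the best random completion of $A$. It is at least $(k!/k^k)\,\OPT$ at the start, never decreases, and equals $\det L_A$ at the end. The argument does not rely on $v$ being a stationary point, so it also covers inexact solutions.

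\begin{theorem}
\label{thm:inexact}
Let $0\le\epsilon<1/N$, and suppose step~1 only returns a feasible $v$ for which $g_A(v)$ is at least $1-\epsilon$ times the maximum. Then the output satisfies $\det L_A\ge(1-N\epsilon)^k\,(k!/k^k)\,\OPT$. In particular, it is an $e^k$-approximation if $\epsilon\le 1/(2Nk)$.
\end{theorem}

Both proofs are given in full in the Appendix.

\subsection{Comparison with Earlier Arguments}

\textbf{The Original Proof.}
The proof in \cite{biyik2019} is the only earlier proof of Theorem~\ref{thm:main} that we know. It analyzes each round in four steps:
\begin{enumerate}[nosep,label=(\roman*)]
\item First-order optimality and complementary slackness show that $\partial_i g_A(v)$ is the largest partial derivative.
\item Euler's identity and the $\ell_1$--$\ell_\infty$ inequality give $\partial_i g_A(v)\ge g_A(v)$.
\item Rescaling $v$ produces a feasible point for the next round.
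\item The cost of rescaling is bounded using $(1-1/r)^{r-1}\ge 1/e$.
\end{enumerate}
Our proof uses neither (i) nor (ii), since it compares $v$ with just one competitor, the distribution that omits $i$. Step (iii) is absorbed into conditioning and needs no calculation. Step (iv) disappears because nothing is lost in a round. We do not claim the constant $k^k/k!$ as new: it is Nikolov's, and it also follows from \cite{biyik2019} by multiplying the factors in (iv) exactly.

\textbf{Hypergraph Lagrangians.}
The maximum of $g_A$ over probability vectors is the Lagrangian of a weighted hypergraph. In that setting, the first-order identity behind (i) and (ii) is a classical lemma of Frankl and R\"odl \cite{frankl1984}. Our comparison is instead a form of another standard device of extremal combinatorics, which bounds the degree of a vertex in an extremal configuration by deleting that vertex.

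\section{Discussion}

\textbf{Summary.}
We derived the guarantee of maximum coordinate rounding from one averaging step. For exact maximizers, any positive coordinate can be selected, as is also true of the original proof. For approximate maximizers, selecting the largest coordinate keeps the effect of the error bounded.

\textbf{Limitations.}
Like the theorem of \cite{biyik2019}, our results concern the quality of the output and do not bound the time needed for step~1.

\textbf{Future Work.}
A convergence rate for the stochastic mirror descent heuristic of \cite{biyik2019} could be combined with Theorem~\ref{thm:inexact} to give a running time for that implementation.

\textbf{Conclusion.}
The proof explains why the algorithm can do without the method of conditional expectations. That method computes whether it is better to include an item or to exclude it. At an optimal distribution, including an item of positive weight is always at least as good.

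\section{Appendix}

\subsection{Details of the Averaging Argument}

\textbf{Proof for Exact Maximizers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{random completion} of $A$ adds to it $r=k-|A|$ independent draws from a distribution $x$ on $\X\setminus A$. Its payoff $W$ is $0$ if some item is drawn more than once, and otherwise is $\det L_S$ for the resulting $k$-set $S$. Let $V(A)=\max_x\E[W]$. When $|A|=k$, nothing is drawn and $V(A)=\det L_A$.

Each $r$-set can be drawn in $r!$ orders, so $\E[W]=r!\,g_A(x)$. As $g_A$ is homogeneous, the distribution $x=v/r$ from step~1 attains $V(A)$. Draw from this distribution, and let $p>0$ be the probability that the item $i$ chosen in step~2 appears. Given which draws equal $i$, any other draws are independent and follow $x$ conditioned on avoiding $i$. There are three cases:
\begin{itemize}[nosep]
\item If $i$ does not appear, we have another random completion of $A$, with expected payoff at most $V(A)$.
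\item If $i$ appears once, we have a random completion of $A\cup\{i\}$, with expected payoff at most $V(A\cup\{i\})$.
\item If $i$ appears more than once, the payoff is $0\le V(A\cup\{i\})$.
\end{itemize}
Averaging over the cases of positive probability gives
\begin{equation}
\E[W]\ \le\ (1-p)\,V(A)+p\,V(A\cup\{i\}).
\label{eq:average}
\end{equation}
Since $\E[W]=V(A)$ and $p>0$, we get $V(A\cup\{i\})\ge V(A)$.

At the start, $k$ uniform draws from a mode are distinct with probability $k!/k^k$, so $V(\emptyset)\ge(k!/k^k)\,\OPT$. Thus $V$ stays positive, every conditioned DPP in the run is well defined, and the output satisfies
\[
\det L_A=V(A)\ \ge\ V(\emptyset)\ \ge\ \frac{k!}{k^k}\,\OPT\ \ge\ e^{-k}\,\OPT .
\]
The last inequality holds because $k^k/k!$ is a term of the series for $e^k$.
\end{proof}

\textbf{Proof for Approximate Maximizers}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
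The derivation of \eqref{eq:average} holds for every distribution $x$. For $x=v/r$ we now have $\E[W]\ge(1-\epsilon)V(A)$, and $p\ge x_i\ge 1/N$ because $x_i$ is the largest coordinate. Hence
\[
V(A\cup\{i\})\ \ge\ (1-\epsilon/p)\,V(A)\ \ge\ (1-N\epsilon)\,V(A).
\]
Multiplying over the $k$ rounds gives the first claim. If $\epsilon\le1/(2Nk)$, then $(1-N\epsilon)^k\ge1-Nk\epsilon\ge1/2$. The second claim follows because $e^k\ge k^{k-1}/(k-1)!+k^k/k!=2k^k/k!$.
\end{proof}

\end{document}
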